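\documentclass[pre,onecolumn]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Dynamics of an outlier at every rational $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the one-body density of Dyson Brownian motion exactly for every rational $\beta=2p/q>0$, for any number $N$ of eigenvalues, any positive time and any deterministic initial condition. The answer is a $(p+q)$-fold integral, taken in the sense of finite parts, which reduces to the Brézin--Hikami double integral at $\beta=2$. It comes from a formula, valid for all $\beta>0$, for the mean of the characteristic polynomial raised to the power $p-q\beta/2$. For rational $\beta$, and for an outlier ahead of eigenvalues started at the origin, we then prove locally uniform limits for the density. The limit is a Gaussian before the Baik--Ben Arous--Péché transition and an explicit Airy-type integral across the critical window. Without the outlier, this integral is the density of the Airy$_\beta$ point process.
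\end{abstract}

\maketitle

\section{Introduction}

A perturbation of rank one detaches an eigenvalue from the spectrum of a large random matrix only if it is strong enough~\cite{EJ}. This threshold is the Baik--Ben Arous--Péché (BBP) transition~\cite{BBP,Peche}. In Dyson Brownian motion it is crossed as time passes, since a bulk spreading from the origin reaches an outlier started at $\lambda_0$ at time $t^*=\lambda_0^2$. Mateus, Téllez and van Wijland~\cite{MTW} solved this dynamics at finite $N$ for $\beta=2$, and extracted the Gaussian profile of the outlier and the density at $t^*$. For other $\beta$ they conjectured the variance of the outlier and asked for results around $\beta=2$. At $\beta=2$, contour integrals also cover arbitrary initial conditions~\cite{BH,Johansson} and several critical outliers~\cite{ADM}.

Away from $\beta=2$ the available descriptions are less explicit. The joint law of all the eigenvalues is known in rank one~\cite{Review}. The critical limit is the spectrum of a random operator~\cite{BV,LS}, and Laplace transforms at the edge are given by Brownian path integrals~\cite{GLS,GXZ}. Beyond $\beta=1,2,4$, the formulas of $N$-independent size that we know of for the density of the Gaussian ensemble assume that there is no outlier. They are $\beta$-fold integrals for even $\beta$~\cite{BF,DF}, and differential equations when $\beta$ or $4/\beta$ is even~\cite{RF}; see~\cite{FRS} for a recent account.

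In this work we obtain the one-body density for \emph{every rational $\beta>0$ and every deterministic initial condition}, at finite $N$ and $t$. If $\beta/2=p/q$ in lowest terms, it is the $(p+q)$-fold finite-part integral~\eqref{eq:density}. For even $\beta$ this becomes the ordinary contour integral~\eqref{eq:even}. For rational $\beta$ we deduce the Gaussian profile~\eqref{eq:gauss}, whose variance is the one conjectured in~\cite{MTW}, and the scaling function~\eqref{eq:critical} throughout the critical window, for any fixed number of outliers. We do not treat the higher correlation functions, which are known at $\beta=2$.

Several ingredients come from earlier work. Desrosiers~\cite{Desrosiers} found dual integrals for products of characteristic polynomials, and separately for products of their powers $-\beta/2$. They contain the cases $q=0$ and $p=0$ of our Eq.~\eqref{eq:moment}, and the products were analyzed at the BBP transition in~\cite{DL2}. Ratios mixing the two kinds of factors obey deformed Calogero--Moser equations~\cite{SV,DL1}, which Bourgade and Huang~\cite{BoH} used at rational $\beta$ to characterize local statistics. The number $p+q$ is familiar from the two-point function of the Calogero--Sutherland gas~\cite{Ha,LPS}, and our weight is that of Dotsenko and Fateev~\cite{DoF}. The difficulty is that the contours of the two kinds of variables must cross, and the weight is not integrable there. What we add is a regularization of the crossing that preserves integration by parts, together with the solution of the dynamics that it makes possible.

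Section~\ref{sec:dbm} transfers the generator of the dynamics to $p+q$ auxiliary variables. Section~\ref{sec:solve} solves the resulting equation at fixed $N$, and Sec.~\ref{sec:asym} takes $N$ to infinity. Three lemmas on the regularized integral are proved in the appendices.

\section{Dyson Brownian motion}
\label{sec:dbm}

We write $\kappa=\beta/2$ and consider
\begin{equation}
\label{eq:dbm}
\dd\lambda_j=\frac1N\sum_{l\ne j}\frac{\dd t}{\lambda_j-\lambda_l}+\frac{\dd W_j}{\sqrt{\kappa N}},\qquad \lambda_j(0)=\lambda_j^0,\qquad 1\le j\le N.
\end{equation}
The $W_j$ are independent standard Brownian motions, and the $\lambda_j^0$ are real numbers, not necessarily distinct. For every $\kappa>0$ this equation has a unique ordered strong solution, and each drift term is integrable in time~\cite{CL}. Collision times thus have measure zero and It\^o's formula applies. In the time $\tau=t/N$ the generator is
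\begin{equation}
L=\frac1{2\kappa}\sum_j\frac{\partial^2}{\partial\lambda_j^2}+\sum_{j\ne l}\frac1{\lambda_j-\lambda_l}\frac{\partial}{\partial\lambda_j}.
\end{equation}

We shall need continuity in $\kappa$. The process $\kappa N\sum_j\lambda_j^2$ is a squared Bessel process of dimension $N+\kappa N(N-1)$, so the eigenvalues have Gaussian tails, locally uniformly in $\kappa$ and $t$. Since $L$ lowers the degree of a symmetric polynomial by two, the mean of such a polynomial is a polynomial in $1/\kappa$. By the method of moments, the law of the eigenvalues at time $t$ is weakly continuous in $\kappa$. By the tail bound, averages of continuous functions of $(\lambda,\kappa)$ with polynomial growth in $\lambda$ are continuous too.

Let
\begin{equation}
P(z)=\prod_j(z-\lambda_j),\qquad g(z)=\frac{P'(z)}{P(z)},\qquad G(z)=\E\,g(z),
\end{equation}
where $\E$ is the average at time $t$. For nonreal $z$, a power of $P(z)$ is the product of the principal powers of its factors. The function $G$ is the Stieltjes transform of the one-body density $n(x,t)$, normalized to $N$.

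Fix integers $p,q\ge0$ and let $I=\{1,\dots,p+q\}$. Introduce variables $w_a$, $a\in I$, with charges $c_a=1$ for $a\le p$ and $c_a=-\kappa$ for $a>p$. The total charge is
\begin{equation}
\nu=p-q\kappa .
\end{equation}
We put $\partial_a=\partial/\partial w_a$ and $\phi[w,w']=(\phi(w)-\phi(w'))/(w-w')$, and we associate with a holomorphic function $\phi$ the operator
\begin{equation}
\label{eq:Lphi}
\cL_\phi f=\sum_a\partial_a\big(\phi(w_a)f\big)+\frac1\kappa\sum_{a\ne b}c_ac_b\,\phi[w_a,w_b]\,f .
\end{equation}
Now apply $L$ to $\Phi=\prod_aP(w_a)^{c_a}$. Using
\[
\sum_j\frac1{(w-\lambda_j)(w'-\lambda_j)}=-g[w,w'],\qquad
\sum_{j\ne l}\frac1{(\lambda_j-\lambda_l)(w-\lambda_j)}=\frac{g(w)^2+g'(w)}2,
\]
we find
\[
-\frac{2L\Phi}{\Phi}=\sum_a\Big[c_ag(w_a)^2+\Big(c_a+\frac{c_a^2-c_a}\kappa\Big)g'(w_a)\Big]+\frac1\kappa\sum_{a\ne b}c_ac_b\,g[w_a,w_b].
\]
The coefficient of $g'$ equals $1$ for both values of the charge. Hence
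\begin{equation}
\label{eq:dual}
L\Phi=-\tfrac12\cL_g\Phi .
\end{equation}
This form of the deformed Calogero--Moser identity takes the place of the free fermions of $\beta=2$.

\section{Solving the dynamics for rational $\beta$}
\label{sec:solve}

\subsection{Integration over a cross}

We look for an integral that annihilates $\cL_\phi f$. The variables are placed on a \emph{cross} with center $w_*$ and direction $\omega\ne0$, where $|\arg\omega|<\pi/4$:
\begin{equation}
w_a=w_*+i\xi_a\quad(a\le p),\qquad w_a=w_*+\omega\xi_a\quad(a>p),\qquad \xi\in\R^I .
\end{equation}
A pair $a\le p<b$ is called \emph{mixed}. For $S\subset I$ let $\Delta_S$ be the product, over the pairs $a<b$ in $S$, of
\begin{equation}
\label{eq:weight}
\Delta_{ab}=\begin{cases}|\xi_a-\xi_b|^{2/\kappa},&a,b\le p,\\ |\xi_a-\xi_b|^{2\kappa},&a,b>p,\\ (w_a-w_b)^{-2},&a\le p<b.\end{cases}
\end{equation}
In all three cases $\partial_a\ln\Delta_{ab}=2c_ac_b/[\kappa(w_a-w_b)]$, so $\Delta_I\cL_\phi f$ is formally a total derivative. If $S$ has $k$ elements of charge $1$ and $l$ of charge $-\kappa$, then $\Delta_S$ is homogeneous of degree $\sigma_S-|S|$, where
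\begin{equation}
\label{eq:sigma}
\sigma_S=\frac{k(k-1)}\kappa+l(l-1)\kappa-2kl+k+l=\frac{(k-l\kappa)(k-l\kappa+\kappa-1)}{\kappa}.
\end{equation}
We write $\sigma=\sigma_I=\nu(\nu+\kappa-1)/\kappa$. Call $\kappa$ \emph{regular} if $\kappa\ne1$ and $\sigma_S\notin\mathbb Z$ whenever $\max(k,l)\ge2$. The other values form a discrete subset of $\re\kappa>0$.

For regular $\kappa$ we replace $\Delta_S$ by a distribution $U_S$ on $\R^S$, specified by three rules.
\begin{enumerate}
\item[(i)] $U_S=1$ if $|S|\le1$. For a mixed pair,
\begin{equation}
\label{eq:pair}
U_{\{a,b\}}=\frac1{1-\kappa}D_{ab}\frac1{w_a-w_b},\qquad D_{ab}=\kappa\partial_a+\partial_b ,
\end{equation}
where $D_{ab}$ acts on a locally integrable function in the sense of distributions.
\item[(ii)] Near a point $\xi\ne0$ whose vanishing coordinates are indexed by $T\subset S$, one has $U_S=U_T\cdot(\Delta_S/\Delta_T)$.
\item[(iii)] $U_S$ is homogeneous of degree $\sigma_S-|S|$.
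\end{enumerate}
Appendix~\ref{appA} shows that these rules determine a tempered distribution, meromorphic in $\kappa$. It is computed by taking a Hadamard finite part in the size of each group of variables approaching the center, except for a single mixed pair, which follows Eq.~\eqref{eq:pair}. Our integral is
\begin{equation}
\label{eq:I}
\cI[f]=\omega^{q+\kappa q(q-1)}\langle U_I,f\rangle
=\omega^{q+\kappa q(q-1)}\ \mathrm{f.p.}\!\int_{\R^{p+q}}f\prod_{a<b}\Delta_{ab}\;\dd\xi .
\end{equation}

The reason for the choice~\eqref{eq:pair} is the lemma of Appendix~\ref{appB}. Call a Schwartz function $f$ of $\xi$ \emph{admissible} if $D_{ab}f=0$ on $\{\xi_a=\xi_b=0\}$ for every mixed pair. If $f$ is admissible, and $\phi$ is holomorphic near the cross with all derivatives polynomially bounded on it, then
\begin{equation}
\label{eq:ward}
\cI[\cL_\phi f]=0 .
\end{equation}
A Schwartz function of the form $\prod_aF(w_a)^{c_a}$, with $F$ holomorphic and nonzero near $w_*$, is admissible.

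\subsection{Powers of the characteristic polynomial}

From now on
\begin{equation}
\label{eq:F}
F(w)=\ee^{(w-z)^2/2\tau}\prod_{j=1}^N(w-\lambda_j^0),\qquad f=\prod_{a\le p}F(w_a)\prod_{a>p}F(w_a)^{-\kappa},
\end{equation}
where powers are taken factor by factor. Let $\kappa>0$ be regular and $\im z>0$, and choose first $w_*=z$ and $\omega=1$. We regard $f$ as a function of $\tau$ and of the starting point, which we temporarily call $\lambda$. Equations~\eqref{eq:dual} and~\eqref{eq:Lphi} give
\begin{align*}
Lf&=-\tfrac12\cL_gf+\frac1{2\tau}\sum_ac_a(w_a-z)g(w_a)f,\\
\cL_{w-z}f&=\Big[\sigma+\frac1\tau\sum_ac_a(w_a-z)^2+\sum_ac_a(w_a-z)g(w_a)\Big]f,
\end{align*}
and therefore
\begin{equation}
\Big(\partial_\tau-\frac\sigma{2\tau}-L\Big)f=\tfrac12\cL_\phi f,\qquad \phi(w)=g(w)-\frac{w-z}\tau .
\end{equation}
If no $\lambda_j$ equals $\re z$, then $\phi$ is holomorphic near the cross. By Eq.~\eqref{eq:ward}, the smooth function $H(\tau,\lambda)=\tau^{-\sigma/2}\cI[f]$ then satisfies $\partial_\tau H=LH$. By continuity this holds whenever the $\lambda_j$ are distinct.

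Homogeneity allows us to write
\begin{equation}
\label{eq:H}
H(\tau,\lambda)=\Big\langle U_I,\ \prod_{a\le p}\ee^{-\xi_a^2/2}P(z+i\sqrt\tau\xi_a)\prod_{a>p}\ee^{-\kappa\xi_a^2/2}P(z+\sqrt\tau\xi_a)^{-\kappa}\Big\rangle .
\end{equation}
Since $|z+\sqrt\tau\xi_a-\lambda_j|\ge\im z$, both $H$ and its gradient in $\lambda$ grow at most polynomially in $\lambda$, uniformly for bounded $\tau$. Moreover $H$ is continuous up to $\tau=0$, where it equals $Z_{p,q}P(z)^\nu$. Here $Z_{p,q}$ is the pairing of $U_I$ with the Gaussian factors alone. By It\^o's formula, $H((t-t')/N,\lambda(t'))$ is a martingale for $0\le t'\le t$, whence
\begin{equation}
\label{eq:mart}
H(\tau,\lambda^0)=Z_{p,q}\,\E P(z)^\nu .
\end{equation}
The same proof works for $\im z<0$. In Appendix~\ref{appC} we use the case $N=1$ of this identity to show that
\begin{equation}
\label{eq:Z}
Z_{p,q}=(2\pi)^{\frac{p+q}2}\prod_{k=1}^p\frac{\Gamma(1+k/\kappa)}{\Gamma(1+1/\kappa)}\ \prod_{l=1}^q l\,\kappa^{p-(l-1)\kappa-\frac12}\,\frac{\Gamma(l\kappa-p)}{\Gamma(\kappa)} .
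\end{equation}

The cross can now be moved. We say that it is \emph{allowed} if its second line passes above all the starting points, that is, if $\im[(w_*-\lambda_j^0)/\omega]>0$ for every $j$. On that line we take $\arg(w-\lambda_j^0)$ between $\arg\omega$ and $\arg\omega+\pi$. The allowed pairs $(w_*,\omega)$ form an open set, which is connected because $w_*$ can always be moved upwards. On this set $\cI[f]$ is holomorphic. Its derivative in $w_*$ is $\cI[\cL_1f]=0$. Multiplying $\omega$ by a positive number amounts to rescaling the $\xi_a$ with $a>p$. This respects rules (i)--(iii) up to a constant, which the prefactor in Eq.~\eqref{eq:I} compensates. Being holomorphic in $\omega$ and constant on rays, $\cI[f]$ does not depend on $\omega$ either.

We have proved that for every allowed cross, all $p,q\ge0$, $t>0$ and $\im z>0$,
\begin{equation}
\label{eq:moment}
\boxed{\ \E\prod_{j=1}^N\big(z-\lambda_j(t)\big)^{p-q\beta/2}=\frac{\tau^{-\sigma/2}}{Z_{p,q}}\;\cI[f].\ }
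\end{equation}
So far $\kappa$ was regular. The right-hand side is meromorphic in $\kappa$ near the positive axis, and the left-hand side is continuous on that axis. The singularities on the axis are thus removable, and with this understanding Eq.~\eqref{eq:moment} holds for every $\beta>0$.

\subsection{The one-body density}

Let $p,q\ge1$ be coprime, and set $Q=\sum_ac_a(w_a-w_*)$. Then $\tau\partial_zf=[\nu(z-w_*)-Q]f$. Differentiating Eq.~\eqref{eq:moment} in $z$ and dividing by $\nu$, we get
\begin{equation}
\label{eq:deriv}
\E[g(z)P(z)^\nu]=\frac{z-w_*}\tau\,\E P(z)^\nu+\frac{\tau^{-1-\sigma/2}}{-\nu Z_{p,q}}\,\cI[Qf].
\end{equation}
Now let $\kappa\to p/q$, so that $\nu\to0$ and $\sigma\to0$. By coprimality the only singular factor of Eq.~\eqref{eq:Z} is $\Gamma(q\kappa-p)=\Gamma(-\nu)$. Hence $-\nu Z_{p,q}$ tends to the real nonzero constant
\begin{equation}
A_{p,q}=\left.\frac{q\sqrt{2\pi}\,\kappa^{\kappa-1/2}}{\Gamma(\kappa)}\,Z_{p,q-1}\right|_{\kappa=p/q}.
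\end{equation}
For instance $A_{1,1}=2\pi$, $A_{2,1}=16\pi$ and $A_{1,2}=-8\pi$. The two averages in Eq.~\eqref{eq:deriv} tend to $G(z)$ and $1$. The meromorphic function $\cI[Qf]$ therefore has no pole at $p/q$, and we may define
\begin{equation}
\label{eq:J}
\cJ[F]=\frac1{A_{p,q}}\lim_{\kappa\to p/q}\cI\bigg[\sum_{a\in I}c_a(w_a-w_*)\ \frac{\prod_{a\le p}F(w_a)}{\prod_{a>p}F(w_a)^{\kappa}}\bigg].
\end{equation}
With this notation, $\tau G(z)=z-w_*+\cJ[F]$.

The following observation will be used repeatedly. Each Laurent coefficient of $\cI[Qf]$ at $\kappa=p/q$ is a finite sum of pairings of fixed tempered distributions with $\kappa$-derivatives of $Qf$ at $p/q$. On a fixed cross, these coefficients are thus entire in $z$. The polar ones vanish for $\im z>0$, hence for all $z$, and $G$ extends from the upper half-plane to an entire function. Stieltjes inversion now gives our main result.

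\emph{Let $\beta=2p/q$ with $p,q$ coprime positive integers. For all $N\ge1$, $t>0$ and $\lambda_1^0,\dots,\lambda_N^0\in\R$, the one-body density of the process~\eqref{eq:dbm} is}
\begin{equation}
\label{eq:density}
\boxed{\ n(x,t)=-\frac N{\pi t}\,\im\cJ[F],\qquad F(w)=\ee^{N(w-x)^2/2t}\prod_{j=1}^N(w-\lambda_j^0),\ }
\end{equation}
\emph{where the cross has any real center $w_*>\max_j\lambda_j^0$ and direction $\omega=\ee^{-i\pi/6}$.}

At $\beta=2$, the limit of $QU_I$ is the locally integrable function $1/(w_1-w_2)$. For the other rational $\beta$ in $[1/2,11]$, one may set $\kappa=p/q$ from the start. Indeed, Eq.~\eqref{eq:sigma} then gives $\sigma_S\ge-(\kappa-1)^2/4\kappa>-1$, and for nonempty $S$ the exponent vanishes only for a mixed pair and for $S=I$. The only pole of the finite parts is then proportional to the value of $Qf$ at $\xi=0$, which is zero.

\subsection{Even $\beta$}

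When $q=1$ the finite parts can be removed altogether. Fix a real $x_*>\max_j\lambda_j^0$. We express $G(x+i0)$ on the cross $(x_*+i\eps,1)$, and $G(x-i0)$ by the same formula on the mirror cross $(x_*-i\eps,1)$. The density is $[G(x-i0)-G(x+i0)]/2\pi i$.

Split each integrand with a smooth cutoff in $\xi_{p+1}$, equal to $1$ near $0$ and supported in $|\xi_{p+1}|<x_*-\max_j\lambda_j^0$. As $\eps\to0$, the two inner parts have the same limit in Schwartz space, with all their $\kappa$-derivatives. Their contributions to the constant Laurent coefficient therefore cancel. On the support of the outer parts, $U_I$ is the ordinary function $\Delta_I$ and we may set $\kappa=p$. The difference of the two boundary values of $F^{-p}$ then produces the residues at the $\lambda_j^0$. Thus, for $\beta=2p$,
\begin{equation}
\label{eq:even}
n(x,t)=\frac N{tA_{p,1}}\oint\frac{\dd v}{2\pi i}\int_{\R^p}\dd\xi\,\prod_{a<b}|\xi_a-\xi_b|^{2/p}\;\frac{\sum_a(u_a-v)}{\prod_a(u_a-v)^2}\,\prod_{a=1}^p\frac{F(u_a)}{F(v)} .
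\end{equation}
Here $u_a=x_*+i\xi_a$, and $v$ encircles the $\lambda_j^0$ counterclockwise within $\re v<x_*$. The integral converges absolutely, and $p=1$ is the formula of Brézin and Hikami~\cite{BH}.

\subsection{A differential equation}

Suppose that the $\lambda_j^0$ take $m$ distinct values, and let $\Pi$ be the monic polynomial of degree $m$ vanishing on them. We treat $\kappa$ as an indeterminate. Over the field $\mathbb K=\R(\kappa)$, let $\mathcal A$ be the algebra generated by the sums $\pi_k=\sum_ac_aw_a^k$, and let $\mathcal B$ be the subalgebra generated by $\pi_{m+1},\dots,\pi_{m+p+q}$.

We argue as in the finite generation theorem of~\cite{SV}. At a common zero of the generators of $\mathcal B$, a Vandermonde determinant shows that each group of equal nonzero coordinates has total charge zero. This is impossible for indeterminate $\kappa$, so the only common zero is $w=0$. Hence $\mathbb K[w]$ is a finite $\mathcal B$-module, and so is its submodule $\mathcal A$. Let $B_1,\dots,B_M$ be homogeneous generators of the latter. The number $M$ depends only on $p$, $q$ and $m$.

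Take $\phi=w^k\Pi(w)$ with $k\ge0$, and a homogeneous $B\in\mathcal A$. The function $Bf$ is admissible. The function $\phi F'/F$ is a polynomial with leading term $w^{k+m+1}/\tau$, the derivation $\sum_a\phi(w_a)\partial_a$ preserves $\mathcal A$, and
\[
\cL_\phi1=\frac1\kappa\sum_{a,b}c_ac_b\,\phi[w_a,w_b]+\Big(1-\frac1\kappa\Big)\sum_ac_a\phi'(w_a)\in\mathcal A .
\]
Consequently $\cL_\phi(Bf)=(\tau^{-1}\pi_{k+m+1}B+B')f$, where $B'\in\mathcal A[z]$ has lower degree in $w$. By Eq.~\eqref{eq:ward} and induction on the degree, every $\cI[Bf]$ is a combination of the $M$ integrals $\cI[B_if]$ with coefficients in $\mathbb K[z]$.

The derivatives $\partial_z^k\cI[f]$, $1\le k\le M+1$, therefore satisfy a linear relation with coefficients in $\R[\kappa,z]$. We may assume that these are not all divisible by $\kappa-p/q$. By Eq.~\eqref{eq:moment} the relation is a differential equation for $\E[gP^\nu]$. Letting $\kappa\to p/q$ gives a nontrivial equation for $G$ with real coefficients, and we take its imaginary part on the real axis. Thus, \emph{for rational $\beta$ and fixed $t>0$, the density satisfies a linear differential equation in $x$ with polynomial coefficients, of order bounded in terms of $\beta$ and $m$ only}. A single outlier corresponds to $m=2$.

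\section{Asymptotic analysis of the density}
\label{sec:asym}

Throughout this section $\beta$ is rational, and $\lambda_j^0=0$ for $j>r$, with $r$ fixed. For $w_0,\eps>0$ to be chosen, we set
\begin{equation}
w=w_0(1+\eps y),\qquad x=w_0+\frac t{w_0}+\ell s,\qquad \ell=\frac t{N\eps w_0}.
\end{equation}
Up to a positive constant, $F(w)$ becomes
\begin{equation}
\label{eq:FN}
F_N(y)=\exp\Big[Nh(\eps y)+\frac{\mu y^2}2-sy\Big]\prod_{j=1}^r\frac{y-\alpha_{j,N}}{1+\eps y},
\end{equation}
where
\[
h(y)=\ln(1+y)-y+\frac{y^2}2,\qquad \mu=N\eps^2\Big(\frac{w_0^2}t-1\Big),\qquad \alpha_{j,N}=\frac{\lambda_j^0-w_0}{\eps w_0}.
\]
The constant enters Eq.~\eqref{eq:J} to the power $\nu\to0$, and the change of scale contributes $(\eps w_0)^{1+\sigma}\to\eps w_0$. Therefore, exactly,
\begin{equation}
\label{eq:scaled}
\ell\,n(x,t)=-\frac1\pi\im\cJ[F_N].
\end{equation}
We use a fixed cross in the $y$ plane, with $\omega=\ee^{-i\pi/6}$ and a real center $y_*>0$ exceeding every $\limsup_N\alpha_{j,N}$.

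In both regimes below, $\eps\to0$, $\mu\ge0$ and $\mu+N\eps^3\to1$. We claim that the limit $N\to\infty$ may then be taken inside $\cJ$. The direction $\omega$ was chosen for this purpose. Since $h'(y)=y^2/(1+y)$, we have for real $\xi$
\[
\re h(i\xi)=\tfrac12\big[\ln(1+\xi^2)-\xi^2\big]\le0,\qquad
\frac{\dd}{\dd\xi}\re h(\omega\xi)=\frac{\xi^3}{2|1+\omega\xi|^2},
\]
so that $\re h(\omega\xi)\ge0$. The shift of the center is handled by the identity
\[
h\big(\delta+(1+\delta)u\big)=h(\delta)+h(u)+\delta^2u+\big(\delta+\tfrac12\delta^2\big)u^2 .
\]
We apply it with $\delta=\eps y_*$ and $u=\eps(y-y_*)/(1+\delta)$, and use $\re i^2=-1$ and $\re\omega^2=1/2$. There are then constants $c,C>0$ such that, for large $N$ and bounded $s$,
\begin{equation}
\label{eq:bound}
\pm\re\Big[Nh(\eps y)+\frac{\mu y^2}2-sy\Big]\le C-c\,\xi^2 .
\end{equation}
The upper sign holds on $y=y_*+i\xi$ and the lower one on $y=y_*+\omega\xi$.

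On both lines $|1+\eps y|\ge1/2$, and $|y-\alpha_{j,N}|$ is bounded below. The derivative of $Nh(\eps y)$ is $N\eps^3y^2/(1+\eps y)$. Hence, when the $\alpha_{j,N}$ converge, each derivative of the integrand in $\xi$ or in real $\kappa$ is bounded by a polynomial times a Gaussian, uniformly in $N$. Locally uniform convergence $F_N\to F_\infty$ thus implies convergence of $Qf$ and of all its $\kappa$-derivatives in Schwartz space. By the observation following Eq.~\eqref{eq:J}, each coefficient of the expansion at $\kappa=p/q$ converges. The polar coefficients vanish in the limit, so $\cJ[F_\infty]$ exists as a limit along real $\kappa$, and
\begin{equation}
\label{eq:conv}
\cJ[F_N]\longrightarrow\cJ[F_\infty]\qquad\text{uniformly for bounded }s .
\end{equation}

\subsection{Early times}

Take one outlier $\lambda_1^0=\lambda_0>0$ and a fixed time $0<t<\lambda_0^2$. We choose $w_0=\lambda_0$, and $\eps$ such that $\mu=1$. Then $\alpha_{1,N}=0$, $N\eps^3\to0$ and
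\[
F_\infty(y)=y\,\ee^{y^2/2-sy}\propto y\,\ee^{(y-s)^2/2}.
\]
This is the function $F$ of Eq.~\eqref{eq:density} for a single eigenvalue, started at $0$ and observed at time $1$. That eigenvalue is Gaussian with variance $2/\beta$, so no further integration is needed. \emph{For every rational $\beta>0$ and $0<t<\lambda_0^2$, uniformly for bounded $s$,}
\begin{equation}
\label{eq:gauss}
\lim_{N\to\infty}\ell\;n\Big(\lambda_0+\frac t{\lambda_0}+\ell s,\,t\Big)=\sqrt{\frac\beta{4\pi}}\,\ee^{-\beta s^2/4},\qquad \ell^2=\frac{t(\lambda_0^2-t)}{N\lambda_0^2}.
\end{equation}
The profile has unit mass, and its variance in the original units is $2t(\lambda_0^2-t)/(\beta N\lambda_0^2)$. This is the value conjectured in~\cite{MTW} from a linearized Langevin equation.

\subsection{The critical window}

We now choose $w_0=\sqrt t$ and $\eps=N^{-1/3}$. Then $\mu=0$, $\ell=\sqrt t\,N^{-2/3}$ and $Nh(\eps y)\to y^3/3$. Equations~\eqref{eq:scaled} and~\eqref{eq:conv} give the following result, in which $t$ and the outliers may depend on $N$.

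\emph{Let $\beta=2p/q$ with $p,q$ coprime. Suppose that $N^{1/3}(\lambda_j^0/\sqrt t-1)\to\alpha_j\in\R$ for $1\le j\le r$, and that the other eigenvalues start at the origin. Then, uniformly for bounded $s$,}
\begin{equation}
\label{eq:critical}
\boxed{\ \lim_{N\to\infty}\frac{\sqrt t}{N^{2/3}}\,n\Big(2\sqrt t+\frac{s\sqrt t}{N^{2/3}},\,t\Big)=\rho_\beta(s;\alpha_1,\dots,\alpha_r)=-\frac1\pi\im\cJ\Big[\ee^{y^3/3-sy}\prod_{j=1}^r(y-\alpha_j)\Big].\ }
\end{equation}

For one outlier, the window consists of the times $t=t^*(1-2\alpha_1N^{-1/3})$. At a fixed time $t>t^*$ we have instead $\alpha_{1,N}\to-\infty$. Dividing $F_N$ by $|\alpha_{1,N}|$ leaves the factor $1+y/|\alpha_{1,N}|$, which tends to $1$ and obeys the same bounds as $1+\eps y$. The limit is then the function $\rho_\beta(s)$ given by $r=0$.

Let us recover the critical density of~\cite{MTW}. At $\beta=2$ we write $-\im\cJ/\pi=(\bar\cJ-\cJ)/2\pi i$. The right halves of the tilted line and of its conjugate cancel by Cauchy's theorem. The left halves form a contour running upwards from $\ee^{-5i\pi/6}\infty$ through $y_*$ to $\ee^{5i\pi/6}\infty$. With $v$ on this contour and $u$ on the vertical line,
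\[
\rho_2(s;0)=\int\frac{\dd u}{2\pi i}\int\frac{\dd v}{2\pi i}\,\frac{\ee^{u^3/3-su}}{\ee^{v^3/3-sv}}\Big(\frac1{u-v}+\frac1v\Big)
=\Ai'(s)^2-s\Ai(s)^2+\Ai(s)\int_{-\infty}^s\Ai(s')\,\dd s' .
\]

Finally, \emph{for rational $\beta$, the function $\rho_\beta(s)$ with $r=0$ is the density of the Airy$_\beta$ point process}. When all the $\lambda_j^0$ vanish, the eigenvalues form a Gaussian $\beta$-ensemble. Its rescaled edge converges in law to Airy$_\beta$, whose top point lies below any given $s$ with positive probability~\cite{RRV}. It remains to check that the number $X$ of rescaled eigenvalues above $s$ is uniformly integrable.

We use the tridiagonal model~\cite{DE}. Let $k$ be the size of the first upper-left block with an eigenvalue above the threshold. By interlacing, deleting row and column $k$ lowers $X$ by at most one. This leaves a block with no such eigenvalue, and a lower block whose entries are independent of those examined so far. The lower block has such an eigenvalue with probability at most $\mathbb P(X\ge1)$. Iterating gives $\mathbb P(X\ge m)\le\mathbb P(X\ge1)^m$. Since $\limsup_N\mathbb P(X\ge1)<1$, the claim follows.

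\section{Conclusion}

For every rational $\beta=2p/q$, the one-body density of Dyson Brownian motion from a deterministic start is a $(p+q)$-fold finite-part integral. The size $N$ and the initial condition enter only through one function $F$, so the Gaussian and critical regimes follow from the same estimate. Rationality is what allows the total charge $p-q\beta/2$ to vanish.

For irrational $\beta$, Eq.~\eqref{eq:moment} still holds, and $G(z)$ is the limit of $\nu^{-1}\partial_z\E P(z)^\nu$ along any sequence of pairs $(p,q)$ with $\nu\to0$. The dimension of the integral then diverges, and we have not proved the limits of Sec.~\ref{sec:asym} in that case. Higher correlation functions also remain open. They would call for several groups of auxiliary variables centered at different points, for which the Gaussian factor in Eq.~\eqref{eq:F} no longer suffices.

\appendix

\section{Lemma: construction of the weight}
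\label{appA}

\emph{For regular $\kappa$, rules (i)--(iii) define unique tempered distributions $U_S$. They are holomorphic in $\omega$ and meromorphic in $\re\kappa>0$. Moreover, there are $C$ and $M$ such that}
\begin{equation}
\label{eq:multi}
\Big|\Big\langle U_S,\prod_{a\in S}f_a(\xi_a)\Big\rangle\Big|\le C\prod_{a\in S}\|f_a\|,\qquad
\|f\|=\|f\|_{C^M[-2,2]}+\int_\R(1+|\xi|)^M|f(\xi)|\,\dd\xi .
\end{equation}

We argue by induction on $|S|$. The sets in rule (i) satisfy (ii) and (iii), and for all other sets $\sigma_S\notin\mathbb Z$. Near the point in rule (ii), $\Delta_S/\Delta_T$ is a smooth function times the continuous function $\Delta_{S\setminus T}$, which does not involve the variables of $T$. The product in (ii) is therefore a tensor product multiplied by a smooth function, and is well defined. At a nearby point, the vanishing coordinates form a subset $T'\subset T$, and rule (ii) for $U_T$ shows that the two prescriptions agree. They thus define a distribution $U_S^\circ$ on $\R^S\setminus\{0\}$, homogeneous of degree $\sigma_S-|S|$.

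A distribution on $\R^S\setminus\{0\}$ that is homogeneous of noninteger degree has a unique homogeneous extension to $\R^S$ (\cite{Hormander}, Theorem 3.2.3). It is given by
\begin{equation}
\langle U_S,f\rangle=\Big\langle U_S^\circ,\ \psi(\xi)\ \mathrm{f.p.}\!\int_0^\infty\theta^{\sigma_S-1}f(\theta\xi)\,\dd\theta\Big\rangle ,
\end{equation}
where $\psi\in C_c^\infty(\R^S\setminus\{0\})$ satisfies $\int_0^\infty\psi(\theta\xi)\,\dd\theta/\theta=1$. The finite part is the continuation in $\sigma_S$ from $\re\sigma_S>0$. It has simple poles at $0,-1,\dots$, the first with residue $f(0)$. This formula shows that $U_S$ is tempered and has the stated dependence on $\omega$ and $\kappa$.

For Eq.~\eqref{eq:multi}, take a finite smooth dyadic partition of unity in $|\xi|$, whose first member covers the origin and whose last member covers $|\xi|\ge1$. Form its tensor powers. If there are enough members, the pigeonhole principle shows that each product is supported in a set
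\[
\{|\xi_a|\le\theta\ \text{for }a\in T,\quad|\xi_b|\ge2\theta\ \text{for }b\notin T\},\qquad 0<\theta<1 .
\]
On this set $U_S=U_T\cdot(\Delta_S/\Delta_T)$. The first factor has finite order, and the second is polynomially bounded together with its derivatives in the variables of $T$. Pairing in these variables and integrating over the others proves the bound.

\section{Lemma: integration by parts}
\label{appB}

\emph{Let $\kappa$ be regular and $f$ admissible. If $\phi$ is holomorphic near the cross, and $\phi$ and all its derivatives are polynomially bounded on the cross, then $\cI[\cL_\phi f]=0$.}

We may assume that $w_*=0$. Define
\[
E_S=\sum_{a\in S}\phi(w_a)\partial_aU_S-\frac1\kappa\sum_{a\ne b\in S}c_ac_b\,\phi[w_a,w_b]\,U_S ,
\]
so that $\langle U_I,\cL_\phi f\rangle=-\langle E_I,f\rangle$. Consider a nonzero point with vanishing coordinates $T$, and put $R=\Delta_S/\Delta_T$. The function $\Delta_{S\setminus T}$ has locally integrable first derivatives near this point, because the exponents $2\kappa$ and $2/\kappa$ have positive real part. Leibniz's rule thus applies, and gives
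\begin{equation}
\label{eq:local}
E_S=R\,E_T\qquad\text{near that point.}
\end{equation}
Clearly $E_S=0$ for $|S|\le1$.

Let first $\phi=w^m$ with $m\ge1$. For a mixed pair, $E_S=0$ when $m=1$, by Euler's identity. When $m\ge2$, it is supported at the origin of $\R^2$ and homogeneous of degree $m-3>-2$, so it vanishes again. For any other $S$, induction and Eq.~\eqref{eq:local} show that $E_S$ is supported at the origin. Its degree $\sigma_S-|S|+m-1$ is not an integer, so $E_S=0$.

Let next $\phi=1$. For a mixed pair, $(\partial_a+\partial_b)(w_a-w_b)^{-1}$ is supported at the origin and has degree $-2$. It is thus a multiple of $\delta_{ab}=\delta(\xi_a)\delta(\xi_b)$, and Eq.~\eqref{eq:pair} gives $E_{\{a,b\}}=C_0D_{ab}\delta_{ab}$ for a constant $C_0$.

For $S\supset\{a,b\}$, define a distribution $V_S^{ab}$ on $\R^{S\setminus\{a,b\}}$ by the induction of Appendix~\ref{appA}. It equals $1$ for $S=\{a,b\}$. It equals $V_T^{ab}\,R|_{\xi_a=\xi_b=0}$ near a nonzero point with vanishing coordinates $T\setminus\{a,b\}$, where $T\supset\{a,b\}$. It is homogeneous of degree $\sigma_S-|S|+2$, which is not an integer for $|S|\ge3$. We claim that
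\begin{equation}
\label{eq:contact}
E_S=C_0\sum_{\text{mixed }\{a,b\}\subset S}D_{ab}\delta_{ab}\otimes V_S^{ab}.
\end{equation}
Near a nonzero point with vanishing coordinates $T$, only the pairs inside $T$ contribute. For such a pair,
\[
D_{ab}R=2R\sum_{e\in S\setminus T}c_e\Big(\frac1{w_a-w_e}-\frac1{w_b-w_e}\Big)
\]
vanishes at $\xi_a=\xi_b=0$. Multiplying $D_{ab}\delta_{ab}\otimes V_T^{ab}$ by $R$ therefore gives $D_{ab}\delta_{ab}\otimes V_S^{ab}$. By induction and Eq.~\eqref{eq:local}, the two sides of Eq.~\eqref{eq:contact} agree off the origin. Outside the cases of rule (i), both have the noninteger degree $\sigma_S-|S|-1$, so they agree everywhere.

For a polynomial $\phi$ we conclude that $E_I$ is $\phi(0)$ times the right-hand side of Eq.~\eqref{eq:contact}. This identity between distributions extends to holomorphic $\phi$ by Runge's theorem, applied on a thin star-shaped neighborhood of a bounded piece of the cross. Both sides are tempered, so it can be tested against $f$. Each term vanishes because $f$ is admissible, which proves the lemma.

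\section{Lemma: the normalization}
\label{appC}

\emph{The constant $Z_{p,q}$ is given by Eq.~\eqref{eq:Z}.} Related evaluations, on other contours, are found in~\cite{DoF,FHV}.

For $q=0$ this is Mehta's integral~\cite{Mehta}. It is thus enough to prove, for $q\ge1$, that
\begin{equation}
\label{eq:rec}
Z_{p,q}=q\sqrt{2\pi}\,\kappa^{\nu+\kappa-1/2}\,\frac{\Gamma(-\nu)}{\Gamma(\kappa)}\,Z_{p,q-1}.
\end{equation}
Both sides are meromorphic, so we may take a regular $\kappa\in(0,1/q)$. Then $\kappa<1$, and $\nu>-1$ is not an integer.

We use Eqs.~\eqref{eq:H} and~\eqref{eq:mart} with $N=t=1$ and $\lambda^0=0$, so that $\lambda(1)$ is Gaussian with variance $1/\kappa$. Let $z\to x\pm i0$ with $x>2$. By Eq.~\eqref{eq:multi}, the pairing extends to products of functions of finite norm. In this norm, each factor with $a>p$ tends to $f_++\ee^{\mp i\pi\kappa}f_-$, where
\[
f_\pm(\xi)=\ee^{-\kappa\xi^2/2}\,|x+\xi|^{-\kappa}\,\mathbf 1_{\pm(x+\xi)>0}.
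\]
Let $I_m$ be the pairing with $m$ factors $f_-$ and $q-m$ factors $f_+$. Subtracting the two limits, we obtain
\begin{equation}
\label{eq:jump}
-\sum_{m=1}^q\binom qm\sin(\pi\kappa m)\,I_m=Z_{p,q}\sin(\pi\nu)\,\E\big[(\lambda(1)-x)^\nu\,\mathbf 1_{\lambda(1)>x}\big].
\end{equation}

Now let $x\to\infty$. The average on the right is asymptotic to
\[
\sqrt{\frac\kappa{2\pi}}\,\Gamma(1+\nu)\,(\kappa x)^{-\nu-1}\ee^{-\kappa x^2/2}.
\]
By Eq.~\eqref{eq:multi}, $I_m=O(x^C\ee^{-m\kappa x^2/2})$, so the terms $m\ge2$ are negligible. In $I_1$, one variable equals $-y$ with $y>x$, and by rule (ii) it can be integrated last. We extract the power $x^{\nu+\kappa}y^{-2(\nu+\kappa)}$. The remaining variables then carry the distribution for $(p,q-1)$ and the factors
\[
\ee^{-\xi^2/2}\frac{1+i\xi/x}{(1+i\xi/y)^2}\quad(a\le p),\qquad
\ee^{-\kappa\xi^2/2}\frac{|1+\xi/y|^{2\kappa}}{|1+\xi/x|^{\kappa}}\,\mathbf 1_{\xi>-x}\quad(a>p).
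\]
These tend in norm to the pure Gaussians, uniformly in $y>x$. Hence
\begin{align*}
I_1&=\big(Z_{p,q-1}+o(1)\big)\,x^{\nu+\kappa}\int_x^\infty(y-x)^{-\kappa}y^{-2(\nu+\kappa)}\ee^{-\kappa y^2/2}\,\dd y\\
&=\big(Z_{p,q-1}+o(1)\big)\,\Gamma(1-\kappa)\,\kappa^{\kappa-1}x^{-\nu-1}\ee^{-\kappa x^2/2}.
\end{align*}
We insert this in Eq.~\eqref{eq:jump}, and use $\sin(\pi\kappa)\Gamma(1-\kappa)=\pi/\Gamma(\kappa)$ and $\sin(\pi\nu)\Gamma(1+\nu)=-\pi/\Gamma(-\nu)$. This gives Eq.~\eqref{eq:rec}.

\begin{thebibliography}{99}
\bibitem{EJ} S. F. Edwards and R. C. Jones, J. Phys. A \textbf{9}, 1595 (1976).
\bibitem{BBP} J. Baik, G. Ben Arous, and S. Péché, Ann. Probab. \textbf{33}, 1643 (2005).
\bibitem{Peche} S. Péché, Probab. Theory Relat. Fields \textbf{134}, 127 (2006).
\bibitem{MTW} J. Mateus, G. Téllez, and F. van Wijland, \emph{Dynamics of an outlier in the Gaussian Unitary Ensemble}, arXiv:2509.14424.
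\bibitem{BH} E. Brézin and S. Hikami, Nucl. Phys. B \textbf{479}, 697 (1996); Phys. Rev. E \textbf{56}, 264 (1997).
\bibitem{Johansson} K. Johansson, Commun. Math. Phys. \textbf{215}, 683 (2001).
\bibitem{ADM} M. Adler, J. Delépine, and P. van Moerbeke, \emph{Dyson's non-intersecting Brownian motions with a few outliers}, arXiv:0707.0442.
\bibitem{Review} P. J. Forrester, \emph{Rank 1 perturbations in random matrix theory: a review of exact results}, arXiv:2201.00324.
\bibitem{BV} A. Bloemendal and B. Virág, Probab. Theory Relat. Fields \textbf{156}, 795 (2013); Ann. Probab. \textbf{44}, 2726 (2016).
\bibitem{LS} B. Landon and T. Stojimirovic, \emph{Multilevel limits of spiked random matrix corners processes}, arXiv:2608.01531.
\bibitem{GLS} P. Y. Gaudreau Lamarre and M. Shkolnikov, \emph{Edge of spiked beta ensembles, stochastic Airy semigroups and reflected Brownian motions}, arXiv:1706.08451.
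\bibitem{GXZ} V. Gorin, J. Xu, and L. Zhang, \emph{Airy$_\beta$ line ensemble and its Laplace transform}, preprint (2024).
\bibitem{BF} T. H. Baker and P. J. Forrester, Commun. Math. Phys. \textbf{188}, 175 (1997).
\bibitem{DF} P. Desrosiers and P. J. Forrester, Nucl. Phys. B \textbf{743}, 307 (2006).
\bibitem{RF} A. A. Rahman and P. J. Forrester, \emph{Linear differential equations for the resolvents of the classical matrix ensembles}, arXiv:1908.04963.
\bibitem{FRS} P. J. Forrester, A. A. Rahman, and B.-J. Shen, \emph{Edge density expansions for the classical Gaussian and Laguerre ensembles}, arXiv:2603.22974.
\bibitem{Desrosiers} P. Desrosiers, \emph{Duality in random matrix ensembles for all $\beta$}, arXiv:0801.3438, Proposition 7.
\bibitem{DL2} P. Desrosiers and D.-Z. Liu, \emph{Scaling limits of correlations of characteristic polynomials for the Gaussian $\beta$-ensemble with external source}, arXiv:1306.4058.
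\bibitem{SV} A. N. Sergeev and A. P. Veselov, Commun. Math. Phys. \textbf{245}, 249 (2004).
\bibitem{DL1} P. Desrosiers and D.-Z. Liu, \emph{Selberg integrals, super hypergeometric functions and applications to $\beta$-ensembles of random matrices}, arXiv:1109.4659.
\bibitem{BoH} P. Bourgade and J. Huang, \emph{Loop equations characterize random matrix statistics}, arXiv:2607.07617.
\bibitem{Ha} Z. N. C. Ha, Nucl. Phys. B \textbf{435}, 604 (1995).
\bibitem{LPS} F. Lesage, V. Pasquier, and D. Serban, Nucl. Phys. B \textbf{435}, 585 (1995).
\bibitem{DoF} Vl. S. Dotsenko and V. A. Fateev, Nucl. Phys. B \textbf{251}, 691 (1985).
\bibitem{CL} E. Cépa and D. Lépingle, Probab. Theory Relat. Fields \textbf{107}, 429 (1997).
\bibitem{RRV} J. A. Ramírez, B. Rider, and B. Virág, J. Amer. Math. Soc. \textbf{24}, 919 (2011).
\bibitem{DE} I. Dumitriu and A. Edelman, J. Math. Phys. \textbf{43}, 5830 (2002).
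\bibitem{Hormander} L. Hörmander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. (Springer, 1990).
\bibitem{FHV} M. V. Feigin, M. A. Hallnäs, and A. P. Veselov, J. Math. Phys. \textbf{54}, 052106 (2013).
\bibitem{Mehta} M. L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier, 2004), Chap. 17.
\end{thebibliography}

\end{document}
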